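# Neural Approximation with an Arbitrary Analytic Activation: Typical Rigidity and a Sharp Cubic Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Zhang designed an activation for which networks with bounded weights approximate polynomials at a doubly exponential rate. We determine the rate when the activation is not designed for the purpose. For every activation that is analytic and non-affine on some interval, networks with $S$ bounded weights approximate each fixed polynomial, pole-free rational function, or regular algebraic function with error $\exp(-cS^3)$. This covers GELU, SiLU, tanh and the logistic sigmoid. For almost every analytic activation, a given non-affine target cannot be approximated with error below $\exp(-CS^3)$. The exponent three is therefore sharp, and arbitrarily small analytic perturbations of the activation destroy doubly exponential convergence. More generally, the typical optimal error with $N$ neurons and $S$ weights is $\exp(-\Theta(N^2S))$ throughout the range $N\le S\le N^2$. For typical activations of finite smoothness, the optimal error for polynomials is $\exp(-\Theta(N))$, as it is for ReLU.

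## 1 Introduction

Many constructions in neural approximation reduce to approximating the square function, from which products and polynomials follow. If the weights may grow without bound, a second difference of a smooth activation does this at fixed size. If they are bounded, the accuracy has to come from composition. How much accuracy can composition supply?

For ReLU, the optimal error for $x^2$ with $S$ weights is $\exp(-\Theta(S))$ [9, 15]. Huang and Zhang [5] recently obtained a much faster rate by iterating the identity

$$
x^2=\alpha\varphi(x)+\beta\varphi(x)^2,\qquad 
\varphi(x)=\frac{\sqrt{\alpha^2+4\beta x^2}-\alpha}{2\beta}. \tag{1.1}
$$

Their activation is chosen to realize $\varphi$ exactly, and their error is $\exp(-e^{cS})$ with bounded weights. They leave optimality over activations and architectures open. In particular, their result does not say how much of the gain is due to smoothness and how much to the identity (1.1).

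We answer this question in their network model. Let $E_\sigma(f;N,S)$ be the least uniform error for $f$ among networks with activation $\sigma$, at most $N$ neurons, and at most $S$ nonzero weights and biases, all bounded by a fixed constant.

Our first result is a lower bound. By Theorem 2.5, for each continuous non-affine $f$ and *almost every* analytic $\sigma$,

$$
E_\sigma(f;N,S)\ge \exp(-CN^2S),\qquad N\le S\le N^2, \tag{1.2}
$$

once $N$ is large. Here "almost every" refers to an arbitrarily small random analytic perturbation of a given activation. The bound concerns a single target, such as $x^2$, so the entropy of a target class cannot be used. We show instead that every network with a nonlinear output is sensitive to its activation in more independent directions than it has weights.

Our second result attains (1.2). By Theorem 4.4, for *every* $\sigma$ that is analytic and non-affine on some interval, and every regular algebraic $f$,

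$$
E_\sigma(f;N,S)\le \exp(-cN^2S),\qquad N\le S\le N^2, \tag{1.3}
$$

once $N$ is large. Thus accuracy $\varepsilon$ can be reached with $O((\log 1/\varepsilon)^{1/3})$ weights. If only neurons are counted, $O((\log 1/\varepsilon)^{1/4})$ suffice. For the square function the rates are as follows.

| Activation | $\log\bigl(1/E_\sigma(x^2;S,S)\bigr)$ | Source |
|---|---|---|
| ReLU | $\Theta(S)$ | [9, 15] |
| typical $C^q$, $3\le q<\infty$ | $\Theta(S)$ | Corollary 4.5 |
| typical analytic | $\Theta(S^3)$ | Corollary 4.5 |
| every non-affine analytic | at least $cS^3$ | Theorem 4.4 |
| designed from (1.1) | at least $e^{cS}$ | [5] |

The three factors in $N\cdot N\cdot S$ have separate origins. First, with $O(N)$ neurons one can work at scale $h=2^{-N}$ and amplify the result afterwards. Second, if the activation is evaluated on the projections of a regular $N$-gon of radius $h$, symmetry forces the error to depend on one quantity of order $h^N$. Third, $O(S)$ weights can remove $S$ powers of that quantity. The symmetry is available only near a circle. We pass from circles to the square function by a recursion on the precision.

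Multiplication by finite differences is classical; see [10, 12], and [2, 4] for quantitative versions with weights polynomial in $1/\varepsilon$. Trading large weights for depth, as in [3], turns these into bounded-weight networks with error $\exp(-cS)$. Tang and Townsend [13] study bounded-parameter GELU approximation of rational functions. They prove a size lower bound $\Omega(\log 1/\varepsilon)$ for targets that depend on $\varepsilon$, and (1.3) shows that this dependence is essential. The emulation of numerical algorithms by networks is studied in [8]. I know of no earlier result giving the rate (1.3) for general analytic activations, or a lower bound of the type (1.2).

Several tools come from other subjects. Perturbing a map by interpolation polynomials and then discretizing is a method of Kaloshin and Hunt [7] in dynamics. The upper bound adapts the polynomial evaluation scheme of Paterson and Stockmeyer [11] to an inexact product. It also uses the geometry of the Peaucellier inversor, Ulm's inverse-free Newton method [14], and precision doubling [1].

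Section 2 defines the networks and proves the lower bound. Section 3 builds a module that evaluates $x^2+y^2-1$ near the unit circle. Section 4 derives the upper bound and the exact rates.

## 2 Bounded-weight networks and rigidity for typical activations

We first fix the model and the meaning of a typical activation. We then show that a nonlinear output is sensitive to the activation, and convert this sensitivity into a probability estimate.

### 2.1 The network class and random activations

Fix a weight bound $B\ge2$. Vectors carry the maximum norm, and matrices carry the induced norm.

**Definition 2.1 (Networks).** A $\sigma$-network with $N$ neurons and input $x\in\mathbb R^d$ computes

$$
h_j=\rho_j(z_j),\qquad z_j=b_j+\sum_{i=1}^d a_{ji}x_i+\sum_{k<j}c_{jk}h_k,\qquad 1\le j\le N,
$$

where each $\rho_j$ is $\sigma$ or the identity. Its output $\mathcal N$ is an affine function of $x,h_1,\dots,h_N$. All weights and biases, including those of the output, have absolute value at most $B$. The *size* is the number of nonzero ones. For a function $f$ on a compact box, $E_\sigma(f;N,S)$ is the infimum of $\|f-\mathcal N\|_\infty$ over networks with at most $N$ neurons and size at most $S$.

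This is the model of [5, Definition 3.2], which allows linear neurons and skip connections. A network of depth $L$ and width $W$ in that model has at most $WL$ neurons. Conversely, $N$ neurons can be arranged with width one and depth at most $2N$. Remark 4.6 treats networks without skip connections.

Composing networks adds their neuron counts and sizes, up to a bounded overhead per input and output. Multiplication by a constant $\lambda$ takes $O(\log(2+|\lambda|))$ linear neurons and weights.

Let $\sigma_0\in C^3(\mathbb R)$ have bounded derivatives of orders one, two and three. With $T_k$ the Chebyshev polynomials, put

$$
u(z)=\frac z{\sqrt{1+z^2}},\qquad e_k(z)=T_k(u(z))=\cos(k\operatorname{arccot}z).
$$

Then $\|e_k^{(i)}\|_\infty\le C_i(k+1)^i$. Let $\xi_0,\xi_1,\dots$ be independent and uniform on $[-1,1]$, and set

$$
\sigma_\xi=\sigma_0+\sum_{k\ge0}\xi_k\gamma_ke_k. \tag{2.1}
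$$

For a fixed $0<\gamma<1$ we consider two cases.

- **(A)** $\gamma_k=\gamma^{k+1}$. The perturbation is real analytic.
- **(F)** $\gamma_k=\gamma(k+1)^{-q-2}$, where $q\ge3$ is an integer. The perturbation is of class $C^q$.

In both cases the perturbation tends to zero uniformly as $\gamma\to0$.

### 2.2 Sensitivity of a nonlinear network to its activation

Fix a non-affine $f\in C([-1,1]^d)$. There is an affinely parametrized segment $x(s)$, $0\le s\le1$, in the cube such that

$$
D_f:=|f(x(0))-2f(x(\tfrac12))+f(x(1))|>0.
$$

We restrict networks to this segment and write primes for derivatives in $s$. Let $J$ be the set of neurons with activation $\sigma_\xi$. Let $w_j(s)$ be the derivative of the output with respect to an amount added to $h_j$, all later neurons being recomputed. Throughout this section $N\le S\le N^2$, and constants may depend on $f,d,B,\sigma_0$ and $(\gamma_k)$.

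**Lemma 2.2 (Derivative identities).** Every $\sigma_\xi$-network satisfies

$$
\mathcal N''=\sum_{j\in J}w_j\,\sigma_\xi''(z_j)(z_j')^2,\qquad
\frac{\partial\mathcal N}{\partial\xi_k}=\gamma_k\sum_{j\in J}w_j\,e_k(z_j). \tag{2.2}
$$

There is a constant $C_0$ such that $\Lambda=e^{C_0N}$ bounds the absolute values of $w_j,z_j,z_j',z_j''$ and $\mathcal N'''$. It also bounds all first and second partial derivatives of $\mathcal N$ in the $\xi_k$, and all first partial derivatives in the weights and biases.

*Proof.* For $j\in J$,

$$
h_j''=\sigma_\xi'(z_j)z_j''+\sigma_\xi''(z_j)(z_j')^2,\qquad
\partial_{\xi_k}h_j=\sigma_\xi'(z_j)\,\partial_{\xi_k}z_j+\gamma_ke_k(z_j).
$$

Both recursions are the linearized network with zero input and a source added at each neuron of $J$. This gives (2.2).

The first three derivatives of $\sigma_\xi$, and the functions $\gamma_ke_k$ and $\gamma_ke_k'$, are bounded uniformly in $\xi$ and $k$. Hence the neuron values, and each of their derivatives needed here, obey a recursion $|y_j|\le C\sum_{k<j}|y_k|+R_j$, with $R_j$ bounded by a fixed polynomial in quantities of lower order. Induction on the order gives bounds $e^{O(N)}$. ∎

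We enlarge $C_0$ so that $\Lambda$ also exceeds

$$
200N^6,\qquad 16/D_f,\qquad 6BN^2(N+1)(N+d+1),\qquad \sup_\xi\bigl(\|\sigma_\xi''\|_\infty+\|\sigma_\xi'''\|_\infty\bigr).
$$

The first identity in (2.2) prevents complete cancellation in the second. The next lemma makes this quantitative at many inputs at once.

**Lemma 2.3 (Isolated clusters).** Suppose that $|\mathcal N-f|\le2/\Lambda$ on the segment. Then there are points $s_1,\dots,s_{2S}\in[0,1]$ and sets $J_1,\dots,J_{2S}\subseteq J$ such that

$$
W_i:=\sum_{j\in J_i}w_j(s_i)\quad\text{satisfies}\quad |W_i|\ge\Lambda^{-5},
$$

and

$$
|z_j(s_i)-z_k(s_l)|>\Lambda^{-20}
\quad\text{if } j\in J_i,\ k\in J,\text{ and either } l\ne i\text{ or }k\notin J_i. \tag{2.3}
$$

*Proof.* The second difference of $\mathcal N$ at $0,\frac12,1$ has magnitude at least $D_f/2$. So $|\mathcal N''|\ge2D_f\ge2/\Lambda$ somewhere. By the bound on $\mathcal N'''$, we have $|\mathcal N''|\ge1/\Lambda$ on an interval $I$ of length $\Lambda^{-2}$.

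Put $\tau=\Lambda^{-8}$ and $\eta=\Lambda^{-20}$. If $|v''|\le2\Lambda$ on $[0,1]$, then

$$
\operatorname{meas}\{|v|\le\eta,\ |v'|\ge\tau\}\le 20\Lambda\eta/\tau^2=20\Lambda^{-3}. \tag{2.4}
$$

To see this, cut $[0,1]$ into at most $5\Lambda/\tau$ intervals of length at most $\tau/(4\Lambda)$. On any of them that meets the set, $|v'|\ge\tau/2$, so its contribution is at most $4\eta/\tau$.

Choose the $s_i$ independently and uniformly in $I$. Apply (2.4) to $z_j-z_k$ and, conditionally on $s_l$, to $z_j-z_k(s_l)$. Since $(2SN)^2\cdot20/\Lambda<1$, some choice satisfies, for all $j,k\in J$ and $l\neq i$,

$$
|z_j(s_i)-z_k(s_i)|\le\eta\ \Longrightarrow\ |z_j'(s_i)-z_k'(s_i)|<\tau, \tag{2.5}
$$

$$
|z_j(s_i)-z_k(s_l)|\le\eta\ \Longrightarrow\ |z_j'(s_i)|<\tau. \tag{2.6}
$$

Fix $i$ and evaluate at $s_i$. Join $j,k\in J$ when $|z_j-z_k|\le\eta$, and call the connected components *clusters*. Within a cluster the $z_j$ differ by at most $N\eta$, and by (2.5) the $z_j'$ differ by at most $N\tau$. The numbers $\sigma_\xi''(z_j)(z_j')^2$ therefore differ by at most $3N\Lambda^2\tau$.

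In the first identity of (2.2), replace these numbers by their value at one representative of each cluster. The sum changes by at most $3N^2\Lambda^3\tau\le1/(2\Lambda)$. Hence some cluster $J_i$, with representative $k$, satisfies

$$
|W_i|\,(z_k')^2\ge\frac1{2N\Lambda^2}\ge\Lambda^{-3}.
$$

Since $|z_k'|\le\Lambda$, we get $|W_i|\ge\Lambda^{-5}$. Since $|W_i|\le\Lambda^2$, every $j\in J_i$ has $|z_j'|\ge\Lambda^{-5/2}-N\tau>\tau$. Now (2.6) gives (2.3) for $l\ne i$. For $l=i$ it holds by the definition of a cluster. ∎

**Lemma 2.4 (Independent sensitivities).** There are integers $K$ and $H$, independent of the network and of $\xi$, with $2S\le K\le H$, $\Lambda\le H$, and

$$
\log H\le CN^2S\ \text{ in case (A)},\qquad \log H\le CN\ \text{ in case (F)},
$$

such that the following holds. In the situation of Lemma 2.3, the matrix

$$
\mathcal J=\bigl(\partial\mathcal N(s_i)/\partial\xi_k\bigr)_{1\le i\le2S,\ 0\le k<K}
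$$

has a right inverse of norm at most $H$.

*Proof.* Call the numbers $u(z_j(s_l))$, $j\in J$, $1\le l\le2S$, *nodes*. Fix $i$. Assign the value $1$ to the nodes $u(z_j(s_i))$ with $j\in J_i$, and $0$ to all others. Since $u'\ge\Lambda^{-4}$ on $[-\Lambda,\Lambda]$, (2.3) shows that nodes with different values are at least $\Delta=\Lambda^{-24}$ apart.

To a polynomial $P=\sum_{k<K}p_kT_k$ associate the vector $v(P)=(p_k/\gamma_k)_{k<K}$. By (2.2),

$$
(\mathcal Jv(P))_l=\sum_{j\in J}w_j(s_l)P\bigl(u(z_j(s_l))\bigr),\qquad
|v(P)|\le \frac{2\|P\|_{L^\infty[-1,1]}}{\gamma_{K-1}}. \tag{2.7}
$$

In case (A), take $K=2SN$. Let $P_i$ be the interpolant of least degree to the assigned values, and list the distinct nodes in increasing order. A divided difference of positive order on consecutive nodes vanishes if they span less than $\Delta$. Otherwise its defining recursion divides by at least $\Delta$. So those of order $k$ are bounded by $(2/\Delta)^k$, and Newton's formula gives $\|P_i\|_\infty\le(4/\Delta)^K$. By (2.7), the columns $v(P_i)/W_i$ form a right inverse of $\mathcal J$. Its norm is at most

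$$
4S\Lambda^5(4\Lambda^{24}/\gamma)^{2SN}\le e^{CN^2S}.
$$

In case (F), take $K=\lceil\Lambda^{32}\rceil$. The assigned values extend to a $\Delta^{-1}$-Lipschitz function from $[-1,1]$ to $[0,1]$. By Jackson's theorem, some $P_i$ of degree less than $K$ is within $6\Lambda^{-8}$ of this function. Let $V$ have columns $v(P_i)/W_i$. Then (2.7) gives

$$
\|\mathcal JV-I\|\le 2S\cdot N\Lambda\cdot\Lambda^5\cdot6\Lambda^{-8}\le\tfrac12,\qquad \|V\|\le e^{CN}.
$$

Thus $V(\mathcal JV)^{-1}$ is the required right inverse. ∎

### 2.3 The lower bound

A fixed network can approximate $f$ only if the activation satisfies $2S$ independent conditions. Varying $S$ weights does not compensate for this.

**Theorem 2.5 (Typical rigidity).** Let $f\in C([-1,1]^d)$ be non-affine. There is a constant $C$ such that, for all $1\le N\le S\le N^2$,

$$
\begin{aligned}
\mathbb P\{E_{\sigma_\xi}(f;N,S)<e^{-CN^2S}\}&\le e^{-S}&&\text{in case (A)},\\
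\mathbb P\{E_{\sigma_\xi}(f;N,S)<e^{-CN}\}&\le e^{-S}&&\text{in case (F)}.
\end{aligned}
$$

In each case, almost surely only finitely many of these events occur.

*Proof.* The events are open in the product topology, hence measurable. Take $K,H$ from Lemma 2.4 and put $\varepsilon=H^{-19}$. We show that $\mathbb P\{E_{\sigma_\xi}(f;N,S)<\varepsilon\}\le e^{-S}$.

*1. A fixed network.* Fix all weights, biases and neuron types. Let $\mathcal E$ be the set of $\xi$ for which $|\mathcal N-f|\le2\varepsilon$ on the segment. Condition on $(\xi_k)_{k\ge K}$, and partition $[-1,1]^K$ into cubes of side $H^{-6}$. Consider a cube containing a point $\xi^*\in\mathcal E$. Take the points $s_i$ and the matrix $\mathcal J$ belonging to $\xi^*$.

Choose $2S$ columns of $\mathcal J$ whose determinant has maximal absolute value, and call this submatrix $\mathcal J_0$. By Cramer's rule, $\mathcal J=\mathcal J_0X$ with all entries of $X$ in $[-1,1]$. Multiplying by the right inverse gives $\|\mathcal J_0^{-1}\|\le KH\le H^2$.

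Throughout the cube, the corresponding submatrix of the Jacobian differs from $\mathcal J_0$ by at most $2SK\Lambda H^{-6}\le H^{-3}$ in norm. So if $\xi,\xi'$ lie in the cube and differ only in the chosen coordinates, then

$$
\max_i|\mathcal N_\xi(s_i)-\mathcal N_{\xi'}(s_i)|\ge\frac{|\xi-\xi'|}{2H^2}.
$$

Within the cube, each slice of $\mathcal E$ in these coordinates thus has diameter at most $8H^2\varepsilon$. Fubini's theorem and summation over the cubes give

$$
\mathbb P(\mathcal E)\le(8H^8\varepsilon)^{2S}.
$$

*2. All networks.* Suppose a network has error less than $\varepsilon$. Round its weights and biases toward zero to multiples of $\varepsilon/(S\Lambda)$. By Lemma 2.2 its error on the segment remains at most $2\varepsilon$. Counting neuron types, positions of the weights, and their values, the number of rounded networks is at most

$$
2^N\Bigl[(N+1)(N+d+1)\Bigl(\frac{2BS\Lambda}\varepsilon+1\Bigr)\Bigr]^S\le\Bigl(\frac{\Lambda^2}\varepsilon\Bigr)^S.
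$$

The probability in question is therefore at most $(64H^{18}\varepsilon)^S=(64/H)^S\le e^{-S}$.

Since $\sum_N\sum_{S\ge N}e^{-S}<\infty$, the last assertion follows from the Borel–Cantelli lemma. ∎

**Remark 2.6 (Instability of doubly exponential convergence).** The activation $\sigma_0(z)=\sqrt{1+z^2}-1$ is the even version of the one in [5]. It realizes the generator (1.1), so it gives doubly exponential convergence. It also satisfies our hypotheses. Almost every perturbation (2.1) of it therefore loses that rate, however small $\gamma$ is.

The notion of typicality is not tied to the series (2.1). Consider the Banach space of bounded holomorphic functions on $|\operatorname{Im}z|<\frac12$ that are real on $\mathbb R$. On this strip $|e_k|\le2^k$, so for $\gamma<\frac12$ the perturbation in case (A) has a compactly supported law in that space. Since $\sigma_0$ may be shifted by any element of the space, the perturbations for which (1.2) holds with some $C$ form a prevalent set in the sense of [6].

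## 3 A circle module from an arbitrary analytic activation

We now turn to the upper bound. From here on, $\sigma$ is real analytic and non-affine on some open interval, and nothing is assumed about it elsewhere. We first show that a fixed inexact product can evaluate power series at small arguments. We then use symmetry to make the relevant argument extremely small.

### 3.1 Power series with an inexact product

Choose $z_*$ in the interval with $\sigma''(z_*)\ne0$, and define

$$
M(u,v)=\frac{\sigma(z_*+\kappa u+\kappa v)-\sigma(z_*+\kappa u)-\sigma(z_*+\kappa v)+\sigma(z_*)}{\kappa^2\sigma''(z_*)}.
$$

Then $M(u,v)=M(v,u)=uv\,U(u,v)$, where

$$
U(u,v)=\int_0^1\!\!\int_0^1\frac{\sigma''(z_*+\kappa\alpha u+\kappa\beta v)}{\sigma''(z_*)}\,d\alpha\,d\beta
=1+\sum_{i+j\ge1}U_{ij}u^iv^j. \tag{3.1}
$$

Put $\theta=2^{-10}$, and fix $\kappa>0$ so small that $\sum_{i+j\ge1}|U_{ij}|8^{i+j}\le\theta$. Thus $M$ is one fixed network. For $|u|\le8$ we have $|U(u,v)-1|\le\theta$ when $|v|\le8$, and

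$$
|U(u,v)-U(u,v')|\le\theta|v-v'|,\qquad |M(u,v)-M(u,v')|\le2|u|\,|v-v'| \tag{3.2}
$$

when $|v|,|v'|\le2$. These bounds also hold in the Banach algebra $\mathcal W$ of real power series with norm $\|\sum c_k\zeta^k\|=\sum|c_k|$.

We use Rouché's theorem in the following form. If $F$ is holomorphic in $z$ and in some parameters, and $|F-z|<\varrho$ on $|z|=\varrho$, then $F$ has exactly one zero in $|z|<\varrho$. This zero is holomorphic in the parameters. The functions that we approximate commute with complex conjugation, and by uniqueness so do these zeros. All network coefficients below are therefore real.

**Lemma 3.1 (One variable).** Let $g$ be holomorphic on $|b|<4$, real for real $b$, with $|g|\le1$. For integers $1\le t\le r$ there is a network $\tilde g$ with $O(r)$ neurons and size $O(rt)$ such that

$$
|g(b)-\tilde g(b)|\le2(16|b|)^{rt},\qquad b\in[-\tfrac1{32},\tfrac1{32}].
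$$

The implied constants depend only on $\sigma$.

*Proof.* By Rouché's theorem, $\zeta=bU(b,0)$ has a unique solution $b(\zeta)$ with $|b|<3$ for each $|\zeta|<2$. We regard functions of $b$ as series in $\zeta$. Cauchy's estimates give $\|b\|\le3$ and $\|g\|\le2$.

Set $p_0=1/t$ and $p_{i+1}=M(b,p_i)$ for $0\le i<t$. Then

$$
p_{i+1}=\zeta p_i\,\frac{U(b,p_i)}{U(b,0)}.
$$

As long as $\|p_i\|\le2/t$, the fraction is within $4\theta/t$ of $1$. By induction,

$$
p_i=\zeta^iu_i/t,\qquad\|u_i-1\|\le(1+4\theta/t)^i-1\le\tfrac14\qquad(0\le i\le t).
$$

Put $P=4tp_t=4\zeta^tu_t$, so that $\|P\|\le5$.

The linear operator on $\mathcal W$ sending $\zeta^i$ to $\zeta^iu_{\min(i,t)}$ is within $\frac14$ of the identity. Its inverse has norm at most $\frac43$. Hence each $G\in\mathcal W$ with $\|G\|\le1/t$ can be written as

$$
G=\sum_{i<t}c_ip_i+PQ,\qquad\sum_{i<t}|c_i|\le\tfrac43,\qquad\|Q\|\le\frac1{3t}.
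$$

By (3.2), the map $v\mapsto Q-v(U(P,v)-1)$ is a contraction of the ball $\|v\|\le1/t$. Its fixed point satisfies $M(P,v)=PQ$. Starting from $G_0=g/(2t)$, we obtain exact identities

$$
G_k=\sum_{i<t}c_{ki}p_i+M(P,G_{k+1}),\qquad |c_{ki}|\le\tfrac43,\qquad\|G_{k+1}\|\le1/t. \tag{3.3}
$$

The network computes the $p_i$ and $P$ once. It replaces $G_r$ by $0$, evaluates (3.3) for $k=r-1,\dots,0$, and multiplies by $2t$. This takes $O(r)$ neurons and $O(rt)$ weights.

For $|b|\le\frac1{32}$ we have $2|P|\le10|\zeta|^t\le(16|b|)^t\le\frac12$. The initial error is at most $1/t$, and by (3.2) each step multiplies it by at most $2|P|$. In particular the computed values of the $G_k$ stay in $[-2,2]$, where (3.2) applies. The estimate follows. ∎

**Lemma 3.2 (Two variables).** Let $G$ be holomorphic on $|a|,|b|<4$, real for real arguments, with $|G|\le1$. For integers $m\ge1$ and $1\le t\le r$ there is a network $\tilde G$ with $O(mr)$ neurons and size $O(mrt)$ such that

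$$
|G(a,b)-\tilde G(a,b)|\le(2|a|)^m+4(16|b|)^{rt},\qquad a,b\in[-\tfrac1{64},\tfrac1{64}].
$$

*Proof.* Put $G_0=G$. If $|G_k|\le1$, the maximum principle bounds $Q_k=(G_k(a,b)-G_k(0,b))/a$ by $\frac12$. By Rouché's theorem, $vU(a,v)=Q_k$ has a holomorphic solution $v=G_{k+1}$ with $|G_{k+1}|<1$. Thus

$$
G_k(a,b)=G_k(0,b)+M(a,G_{k+1}(a,b)).
$$

Replace $G_m$ by $0$, and approximate each $G_k(0,\cdot)$, $k<m$, by Lemma 3.1. The errors satisfy $\epsilon_m\le1$ and $\epsilon_k\le2(16|b|)^{rt}+2|a|\epsilon_{k+1}\le1$. Summing this recursion proves the claim. ∎

### 3.2 Cancellation by symmetry

The next module averages inexact squares of the projections of a regular polygon. On a circle, this average depends only on the product of the projections. We measure that product with the same activation and subtract its effect.

**Theorem 3.3 (Circle module).** Let $r\ge32$ be a power of two, and let $1\le t\le r$ and $m\ge2$ be integers. There is a network $\mathcal C$ with $O(mr)$ neurons and size $O(mrt)$ such that, with $\rho=x^2+y^2-1$,

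$$
|\mathcal C(x,y)-\rho|\le|\rho|^m+2^{-r^3t/4}\qquad\text{whenever }|\rho|\le1. \tag{3.4}
$$

The implied constants depend only on $\sigma$.

*Proof.* *1. Two invariant quantities.* Let $\omega=e^{2\pi i/r}$. For complex $|Z|,|W|<\frac14$, put

$$
z_j=\omega^jZ+\omega^{-j}W,\qquad j\in\mathbb Z/r\mathbb Z.
$$

The dihedral group generated by $(Z,W)\mapsto(\omega Z,\omega^{-1}W)$ and $(Z,W)\mapsto(W,Z)$ acts on the indices by $j\mapsto j+1$ and $j\mapsto-j$. Since $4$ divides $r$,

$$
R:=ZW=\frac1{2r}\sum_jz_j^2,\qquad
\Pi:=\prod_jz_j=-(Z^{r/2}-W^{r/2})^2=2R^{r/2}-Z^r-W^r.
$$

We form the analogues of $R$ and $\Pi$ with $M$ in place of multiplication. Set $v_{r,j}=z_j$. For $k=r/2,r/4,\dots,1$ and $j\in\mathbb Z/k\mathbb Z$, set $v_{k,j}=M(v_{2k,j},v_{2k,j+k})$. Define

$$
A=\frac1{2r}\sum_jM(z_j,z_j),\qquad T=v_{1,0}.
$$

All $v_{k,j}$ have modulus at most $\frac12$. Let $\Theta$ be the product of the factors $U$ at the $r-1$ internal vertices of this binary tree. Then

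$$
|A-R|\le\theta/8,\qquad T=\Pi\Theta,\qquad2^{-r}\le|\Theta|\le2^r. \tag{3.5}
$$

The group permutes the residue classes modulo each $k$ and preserves inclusions between classes. Since $M$ and $U$ are symmetric, $A$ and $\Theta$ are exactly invariant.

*2. Invariant coordinates.* For given $(R,\Pi)$, the numbers $Z^r,W^r$ are the roots of

$$
X^2-(2R^{r/2}-\Pi)X+R^r=0,
$$

and the corresponding pairs $(Z,W)$ form one orbit. On

$$
\Omega=\{|R|<2^{-6},\ |\Pi|<8^{-r}\}
$$

the roots have modulus less than $4\cdot8^{-r}$, so $|Z|,|W|<\frac14$. Thus $A$ and $\Theta$ are continuous functions of $(R,\Pi)\in\Omega$. They are holomorphic where the roots are distinct and nonzero. By Riemann's extension theorem they are holomorphic on $\Omega$.

*3. Recovering the radius.* Put $h=2^{-r}$. For $|R|<2^{-6}$ and $|b|<4$, consider the equation

$$
\Pi=2^{-5r}b/\Theta(R,\Pi).
$$

By (3.5) and Rouché's theorem, it has a unique solution with $|\Pi|<8^{-r}/2$. Substituting this solution in $A$ gives a holomorphic function $\hat A(R,b)$ with $|\hat A-R|\le\theta/8$. Let $g(b)=\hat A(h^2,b)$, so that $|g|\le1$. For $|e|\le2^{-7}$,

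$$
|\hat A(h^2+e,b)-g(b)-e|\le2^{-12}. \tag{3.6}
$$

By Rouché's theorem again, for $|a|,|b|<4$ the equation

$$
\hat A(h^2+e,b)-g(b)=2^{-10}a
$$

has a unique solution $e=G(a,b)$ with $|e|<2^{-7}$, and $G$ is holomorphic. The Schwarz lemma applied to (3.6) also gives

$$
|\hat A(h^2+e,b)-g(b)|\le2|e|. \tag{3.7}
$$

*4. The network.* Take $Z=h(x+iy)$ and $W=h(x-iy)$. The $z_j$ are then real linear functions of $(x,y)$ with $|z_j|\le4h$. Moreover, $R=h^2(1+\rho)$ and $|\Pi|\le(4h)^r<8^{-r}/2$. Put

$$
b=2^{5r}T,\qquad a=2^{10}(A-g(b)).
$$

By (3.5), $|b|\le2^{8r-r^2}$, so $16|b|\le2^{-r^2/2}$. Uniqueness in Step 3 and (3.7) give

$$
A=\hat A(R,b),\qquad|a|\le2^{11}h^2|\rho|,\qquad G(a,b)=h^2\rho.
$$

The numbers $A$ and $b$ are computed exactly with $O(r)$ neurons and weights. With the networks of Lemmas 3.1 and 3.2, define

$$
\tilde a=2^{10}(A-\tilde g(b)),\qquad\mathcal C(x,y)=h^{-2}\tilde G(\tilde a,b).
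$$

The last multiplication takes $O(r)$ neurons and weights, so $\mathcal C$ obeys the stated resource bounds.

Let $\delta=2^{-r^3t/2}$. Then $|\tilde a-a|\le2^{11}\delta$. Also $2|a|\le h|\rho|$, and $s\mapsto s^m$ is $1$-Lipschitz on $[0,\frac12]$. Hence

$$
(2|\tilde a|)^m\le h^2|\rho|^m+2^{12}\delta.
$$

Cauchy's estimate gives $|\partial_aG|\le1$ for $|a|\le1$. Therefore

$$
|\tilde G(\tilde a,b)-h^2\rho|\le(2|\tilde a|)^m+4\delta+2^{11}\delta\le h^2|\rho|^m+2^{13}\delta.
$$

Dividing by $h^2$ and using $13+2r\le r^3/4$ proves (3.4). ∎

## 4 Polynomial and algebraic approximation

The circle module is accurate only at points close to the circle, and producing such points is itself a nonlinear task. By (3.4), however, $n/m$ correct bits in the input yield about $n$ correct bits in the output. We use this gain to close a recursion on the precision.

### 4.1 From squares to algebraic functions

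**Definition 4.1.** A continuous map $y^*$ from a compact box $X\subset\mathbb R^d$ to $\mathbb R^k$ is *regular algebraic* if there is a polynomial map $F:\mathbb R^{d+k}\to\mathbb R^k$ with

$$
F(x,y^*(x))=0,\qquad\det D_yF(x,y^*(x))\ne0\qquad(x\in X).
$$

Its components are called regular algebraic functions.

Examples include polynomials, rational functions with nonvanishing denominator, and roots of positive such functions.

To treat neurons and weights together, fix an integer $t\ge1$. Define the *cost* of a network as its number of neurons plus $1/t$ times its size, and put

$$
\Gamma(n)=(n/t)^{1/3}+n^{1/4}.
$$

Then $\Gamma(\lambda n)\le\lambda^{1/4}\Gamma(n)$ for $\lambda\le1$, and $\Gamma(\lambda n)\le\lambda^{1/3}\Gamma(n)$ for $\lambda\ge1$. **All constants in this section are independent of $t$.**

Let $c(n)$ be the least cost of approximating $x^2$ on $[-1,1]$ within $2^{-n}$. By the integral in (3.1),

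$$
4^kM(2^{-k}x,2^{-k}x)=x^2+O(2^{-k}),\qquad\text{so}\qquad c(n)\le Cn. \tag{4.1}
$$

Hence the nondecreasing function

$$
\mathcal K(n)=1+\max_{1\le k\le n}\frac{c(k)}{\Gamma(k)}
$$

is finite. Our aim is to show that it is bounded.

**Lemma 4.2 (Transfer).** For each regular algebraic map $y^*$ there is a constant $C_*\ge1$ such that, for every $n\ge1$, some network of cost at most $C_*\mathcal K(C_*n)\Gamma(n)$ approximates $y^*$ within $2^{-n}$.

*Proof.* By scaling and polarization, a fixed polynomial map on a fixed box can be evaluated within $2^{-k}$ by boundedly many square modules of accuracy $2^{-k-C}$. This costs at most $C\mathcal K(k+C)\Gamma(k)$.

Let $Y^*(x)=D_yF(x,y^*(x))^{-1}$. Ulm's iteration is the polynomial map

$$
y^+=y-YF(x,y),\qquad Y^+=2Y-YJY,\qquad J=D_yF(x,y^+).
$$

Suppose that $(y,Y)$ is within a small distance $\epsilon$ of $(y^*,Y^*)$. Taylor's formula gives $y^+-y^*=O(\epsilon^2)$, and hence $J^{-1}-Y^*=O(\epsilon^2)$. The identity

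$$
Y^+-J^{-1}=-(Y-J^{-1})J(Y-J^{-1})
$$

then gives $Y^+-Y^*=O(\epsilon^2)$. So the new error is at most $C_1\epsilon^2$, uniformly on $X$.

Put $\epsilon_j=2^{-k_0-2^j}$, with $k_0$ so large that the preceding estimate applies and $C_1\epsilon_j^2\le\epsilon_{j+1}/2$. By the Weierstrass theorem, a fixed network approximates $(y^*,Y^*)$ within $\epsilon_0$. Evaluate the $j$th iteration within $\epsilon_j/2$. The error after it is then at most $\epsilon_j$. Stop when $2^j\ge n$. Since $\sum_{2^j\le2n}\Gamma(2^j)\le C\Gamma(n)$, the total cost is as claimed. ∎

### 4.2 From circles to squares

**Theorem 4.3 (Square approximation).** There is a constant $C$, depending only on $\sigma$, such that $c(n)\le C\Gamma(n)$ for all $n,t\ge1$.

*Proof.* *1. A reciprocal from two circles.* For $p\in[2,4]$ and $w\in\mathbb R^2$, let

$$
F_1=\Bigl(\frac{w_1}4\Bigr)^2+\Bigl(\frac{w_2}4\Bigr)^2-1,\qquad
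F_2=\Bigl(\frac{w_1-p}3\Bigr)^2+\Bigl(\frac{w_2}3\Bigr)^2-1.
$$

The upper intersection $w^*(p)$ of the circles $F_1=0$ and $F_2=0$ is given by

$$
w_1^*=\frac{p^2+7}{2p}\in(0,3),\qquad w_2^*=\sqrt{16-(w_1^*)^2}.
$$

In particular,

$$
\frac1p=\frac{2w_1^*-p}7,\qquad\det D_wF(p,w^*)=\frac{pw_2^*}{36}>0. \tag{4.2}
$$

Fix $\lambda$ so large that all entries of $\mu(p)=\lambda^{-1}D_wF(p,w^*)^{-1}$ lie in $[-\frac12,\frac12]$. Put $\nu_{ik}=(1-\mu_{ik}^2)^{1/2}$. The map $p\mapsto(w^*,\mu,\nu)$ solves

$$
F=0,\qquad\lambda\,(D_wF)\,\mu=I,\qquad\mu_{ik}^2+\nu_{ik}^2=1.
$$

The Jacobian of this system is block triangular with invertible diagonal blocks. So the map is regular algebraic. Let $C_*$ be its constant from Lemma 4.2, and fix an integer $m\ge8$ with

$$
3C_*(5/m)^{1/4}\le\tfrac12. \tag{4.3}
$$

This also ensures $5C_*\le m$.

*2. A coarse approximation.* Let $n$ exceed a sufficiently large constant $n_0\ge m$. Put

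$$
\ell=\lceil4n/m\rceil\le5n/m,\qquad\delta=2^{-\ell},\qquad\text{so that}\qquad \delta^{m/2}\le2^{-2n}\le\delta^2.
$$

By Lemma 4.2 and (4.3), we can compute $(w^{(0)},\tilde\mu,\tilde\nu)$ within $\delta$ of $(w^*,\mu,\nu)$ at cost at most

$$
C_*\mathcal K(C_*\ell)\Gamma(\ell)\le\tfrac16\mathcal K(n)\Gamma(n). \tag{4.4}
$$

*3. Refinement.* Let $r$ be the least power of two with $r\ge32\Gamma(n)$, and let $t'=\min(t,r)$. Then $r^3t'\ge8n$. The circle module with parameters $(r,t',m)$ has cost $O(m\Gamma(n))$ and satisfies

$$
|\mathcal C(x,y)-(x^2+y^2-1)|\le2^{1-2n}\qquad\text{if }|x^2+y^2-1|\le\delta^{1/2}. \tag{4.5}
$$

Suppose $|w-w^*|\le\delta$. Then $F_k(p,w)=O(\delta)$, so two circle modules compute $\tilde F_k=F_k+O(2^{-2n})$ for $k=1,2$. The points $(\tilde\mu_{ik}\pm\tilde F_k,\tilde\nu_{ik})$ are within $O(\delta)$ of the unit circle. By (4.5),

$$
\mathcal C(\tilde\mu_{ik}+\tilde F_k,\tilde\nu_{ik})-\mathcal C(\tilde\mu_{ik}-\tilde F_k,\tilde\nu_{ik})
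=4\tilde\mu_{ik}\tilde F_k+O(2^{-2n}).
$$

Ten circle modules and a fixed affine map therefore compute

$$
w^+=w-\lambda\tilde\mu F(p,w)+O(2^{-2n}).
$$

Since $\lambda\tilde\mu$ is within $O(\delta)$ of the inverse Jacobian at $w^*$,

$$
|w^+-w^*|\le C\delta|w-w^*|+C2^{-2n}.
$$

For $n_0$ large, the right side is at most $\delta$, and $C\delta\le\delta^{1/2}\le\frac12$. Repeat this step $m$ times from $w^{(0)}$, keeping $\tilde\mu$ and $\tilde\nu$ fixed. The final error is at most $\delta^{m/2}+2C2^{-2n}=O(2^{-2n})$.

By (4.2) and (4.4), we have approximated $1/p$ on $[2,4]$ within $O(2^{-2n})$ at cost at most

$$
\bigl(\tfrac16\mathcal K(n)+Cm^2\bigr)\Gamma(n).
$$

*4. Closing the recursion.* For $|x|\le1$,

$$
x^2=9-\frac{24}{v},\qquad v=\frac4{3-x}+\frac4{3+x}\in[\tfrac83,3].
$$

Three reciprocal modules thus approximate $x^2$ within $O(2^{-2n})$, which is at most $2^{-n}$ for $n>n_0$. Consequently,

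$$
\frac{c(n)}{\Gamma(n)}\le\tfrac12\mathcal K(n)+C_2
$$

for $n>n_0$. By (4.1), this also holds for $n\le n_0$ after enlarging $C_2$. Taking maxima gives $\mathcal K(n)\le1+\frac12\mathcal K(n)+C_2$. Since $\mathcal K(n)$ is finite, it is at most $2+2C_2$. ∎

### 4.3 The exact rates

**Theorem 4.4 (Approximation with any analytic activation).** Let $\sigma$ be real analytic and non-affine on some open interval, and let $f$ be a regular algebraic function on a compact box. There are constants $c,N_0>0$ such that

$$
E_\sigma(f;N,S)\le\exp(-cN^2S)\qquad\text{for }N\ge N_0,\quad N\le S\le N^2.
$$

*Proof.* By Lemma 4.2 and Theorem 4.3, accuracy $2^{-n}$ is attained at cost at most $C\Gamma(n)$. Take $t=\lfloor S/N\rfloor$ and $n=\lfloor c_0N^3t\rfloor$. Since $t\le N$,

$$
C\Gamma(n)\le C(c_0^{1/3}+c_0^{1/4})N\le N
$$

for a small constant $c_0>0$. The network then has at most $N$ neurons and size at most $Nt\le S$. Since $t\ge S/(2N)$, we have $n\ge c_0N^2S/4$ for large $N$. ∎

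**Corollary 4.5 (Sharp rates for typical activations).** Let $\sigma_\xi$ be given by (2.1).

1. In case (A), suppose that $\sigma_0$ is analytic on some open interval, and let $f$ be a non-affine regular algebraic function on $[-1,1]^d$. Almost surely,
$$
E_{\sigma_\xi}(f;N,S)=\exp\bigl(-\Theta(N^2S)\bigr)
$$
as $N\to\infty$, uniformly in $N\le S\le N^2$. The optimal error is $\exp(-\Theta(S^3))$ if only the size is restricted. It is $\exp(-\Theta(N^4))$ if only the number of neurons is restricted.

2. In case (F), let $f$ be a non-affine polynomial. Almost surely, $E_{\sigma_\xi}(f;N,S)=\exp(-\Theta(N))$ in the same range.

*Proof.* The lower bounds on the error are Theorem 2.5. Since $e_1$ is non-affine on every interval, $\sigma_\xi$ is almost surely non-affine on any fixed interval. Theorem 4.4 then gives the upper bound in the first case. In the second case it follows from (4.1), whose proof uses only $\sigma\in C^3$.

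Deleting neurons without an outgoing weight leaves at most $S$ neurons in a network of size $S$. So the optimal error at size $S$ is $E_{\sigma_\xi}(f;S,S)$. A network with $N\ge d$ neurons has size at most $9N^2$. So the optimal error with $N$ neurons lies between $E_{\sigma_\xi}(f;3N,9N^2)$ and $E_{\sigma_\xi}(f;N,N^2)$. ∎

**Remark 4.6 (Networks without skip connections).** The bound $\exp(-cS^3)$ also holds when only consecutive layers may be connected. Take $t=1$. The projections and the binary tree in Theorem 3.3 form a layered network of size $O(r)$. Every other stage keeps boundedly many values while a submodule runs. Carrying these values by linear neurons multiplies that submodule's cost by a bounded factor. In the recursive step (4.4), this factor does not depend on $m$, so a larger choice of $m$ in (4.3) absorbs it.

GELU and SiLU satisfy $\sigma(z)-\sigma(-z)=z$, so for them the linear neurons can be removed as well. Ordinary sparse feedforward networks with either activation and bounded weights thus reach accuracy $\varepsilon$ with $O((\log1/\varepsilon)^{1/3})$ nonzero weights.

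**Remark 4.7 (Scope).** Theorem 4.4 holds for every analytic non-affine activation, whereas Theorem 2.5 holds almost surely. Exceptional activations exist by [5], and the exceptional set must depend on $f$, since $f=\sigma$ is represented exactly. Theorem 2.5 shows that (1.3) cannot be improved for the class of analytic activations as a whole. It does not decide whether a particular activation, such as GELU, is exceptional. As in [5], the networks use exact real weights and exact arithmetic.

## 5 Conclusion

With bounded weights, the accuracy obtainable by composition depends on the regularity of the activation. For polynomial targets, a typical activation of finite smoothness has the same exponential order as ReLU. Analyticity on one interval always gives error $\exp(-cS^3)$, and more generally $\exp(-cN^2S)$. For almost every analytic activation this is the exact order. The doubly exponential rate of [5] is therefore confined to an exceptional set of activations.

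Two questions remain open. One is to characterize the exceptional activations. The other is whether the cubic rate can be attained at bounded width without skip connections, since the layered networks of Remark 4.6 contain wide layers.

## References

[1] R. P. Brent, *Fast multiple-precision evaluation of elementary functions*, J. ACM 23 (1976), 242–251.

[2] T. De Ryck, S. Lanthaler, and S. Mishra, *On the approximation of functions by tanh neural networks*, Neural Netw. 143 (2021), 732–750.

[3] D. Elbrächter, D. Perekrestenko, P. Grohs, and H. Bölcskei, *Deep neural network approximation theory*, IEEE Trans. Inform. Theory 67 (2021), 2581–2623.

[4] I. Gühring and M. Raslan, *Approximation rates for neural networks with encodable weights in smoothness spaces*, Neural Netw. 134 (2021), 107–130.

[5] W. Huang and H. Zhang, *Neural approximation by function composition: rigidity and doubly exponential convergence*, arXiv:2609.25874 (2026).

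[6] B. R. Hunt, T. Sauer, and J. A. Yorke, *Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces*, Bull. Amer. Math. Soc. 27 (1992), 217–238.

[7] V. Yu. Kaloshin and B. R. Hunt, *Stretched exponential estimates on growth of the number of periodic points for prevalent diffeomorphisms I*, Ann. of Math. 165 (2007), 89–170.

[8] A. Kratsios, S. Brugiapaglia, B. J. Kim, G. Cousins, and H. Sáez de Ocáriz Borde, *Algorithmic foundations of deep learning: complexity-theoretic rates and a characterization of universal approximation*, arXiv:2606.26705 (2026).

[9] S. Liang and R. Srikant, *Why deep neural networks for function approximation?*, ICLR, 2017.

[10] H. W. Lin, M. Tegmark, and D. Rolnick, *Why does deep and cheap learning work so well?*, J. Stat. Phys. 168 (2017), 1223–1247.

[11] M. S. Paterson and L. J. Stockmeyer, *On the number of nonscalar multiplications necessary to evaluate polynomials*, SIAM J. Comput. 2 (1973), 60–66.

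[12] A. Pinkus, *Approximation theory of the MLP model in neural networks*, Acta Numer. 8 (1999), 143–195.

[13] M. Tang and A. Townsend, *Rational neural networks have expressivity advantages*, arXiv:2602.12390 (2026).

[14] S. Ulm, *On iterative methods with successive approximation of the inverse operator*, Izv. Akad. Nauk Est. SSR 16 (1967), 403–411.

[15] D. Yarotsky, *Error bounds for approximations with deep ReLU networks*, Neural Netw. 94 (2017), 103–114.
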